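\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HV}{\mathrm{HV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\textbf{Drift Theory for Multi-Objective Evolution Strategies:\\
Local Linear Convergence of Hypervolume Selection\\ with 1/5 Success Rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolution strategies of the MO-CMA-ES family select $\mu$ individuals by hypervolume and let each of them adapt its own step size with a success rule. We prove local linear convergence of the steady-state, isotropic version of this scheme for every $\mu$, and we bound its expected hitting time. The result covers any two strongly convex $C^2$ objectives with distinct minimizers in dimension $d\ge2$, almost every reference point that admits positive hypervolume, and arbitrary initial step sizes. The initial population must be close to optimal and have no member exactly on the Pareto set. On the double sphere, with a reference point no better than the nadir point, reducing the hypervolume gap by a constant factor costs $O(\mu^2d+\mu^4\log^2(2\mu))$ evaluations in the long run, while some nearly optimal populations need $\Omega(\mu^2d+\mu^3)$. For almost sure linear convergence on this problem, being close to optimal only means beating the best set of $\mu-1$ points. The main new ingredient is a proof that the step sizes synchronize through the hypervolume.
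\end{abstract}

\section{Introduction}

Drift analysis turns the expected change of a potential into a runtime bound. Akimoto, Auger and Glasmachers \cite{AAG} applied it in a continuous domain and showed that the (1+1)-ES with one-fifth success rule reaches precision $\epsilon$ on the sphere in $\Theta(d\log(1/\epsilon))$ expected evaluations.

One of the principal uses of the success rule is in multi-objective optimization. The MO-CMA-ES \cite{IHR,ISH,VHI} runs a population of success-based strategies under the hypervolume selection of the SMS-EMOA \cite{BNE}. Its target is the set of $\mu$ points with maximal hypervolume. In this work we show that such a population approaches its target at a linear rate once it is close, and we estimate how the rate depends on $\mu$ and $d$.

\paragraph{The $(\mu+1)$-MO-ES}
We minimize $f_1,f_2:\R^d\to\R$. Given a reference point $r\in\R^2$, the hypervolume $\HV(X)$ of a population $X=(x_1,\dots,x_\mu)$ is the area of $\bigcup_i[f_1(x_i),r_1]\times[f_2(x_i),r_2]$. Algorithm~\ref{algo} discards a point of least hypervolume contribution among the $\mu+1$ candidates, with ties decided against the offspring. As in \cite{VHI}, success means that the offspring survives. Compared to the MO-CMA-ES, the covariance matrices and the reference point are fixed, and the success rule takes the simple form studied in \cite{AAG}.

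\begin{algorithm}[ht]
\caption{$(\mu+1)$-MO-ES with $1/5$ success rule}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{input} $x_1,\dots,x_\mu\in\R^d$, $\sigma_1,\dots,\sigma_\mu>0$, $r\in\R^2$, \textbf{parameter} $\alpha>1$
\FOR{$t=0,1,\dots$}
\STATE draw a parent $i$ uniformly and $z\sim\mathcal N(0,I)$, and set $x'\leftarrow x_i+\sigma_iz$
\IF{replacing some member by $x'$ strictly increases $\HV$}
\STATE let $k$ be a member whose replacement increases $\HV$ most
\STATE $\sigma_i\leftarrow\alpha\sigma_i$, and then $(x_k,\sigma_k)\leftarrow(x',\sigma_i)$
\ELSE
\STATE $\sigma_i\leftarrow\alpha^{-1/4}\sigma_i$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Drift analysis with $\mu$ step sizes}
Near the optimum each individual behaves like a (1+1)-ES whose target is moved by its neighbors. An individual close to its target shrinks its step size, even if the population as a whole still has a long way to go. When the target moves, this step size has to recover, and meanwhile the other $\mu-1$ may shrink. A sum of individual step size penalties therefore has no evident drift. We must exclude that the waiting times grow from one recovery to the next.

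The way out is that a successful mutation randomizes the gradients seen by the two neighbors. A neighbor with a much smaller step size then faces an almost linear function, and its step size grows. This effect travels along the population and ties all step sizes together.

\paragraph{Related work}
The analysis in \cite{AAG} has been extended to strongly convex and more general single objectives \cite{AAGM,MFSA,He}. Gissler \cite{Gis} proves local linear convergence of a strategy with recombination. Each of these algorithms has a single step size.

The closest multi-objective results are due to Beume, Laumanns and Rudolph \cite{BLR10,BLR11}. They obtain linear rates for special cases and variants of the SMS-EMOA by identifying them with single-objective strategies. Linear convergence of interacting strategies to a hypervolume-optimal set has been observed in experiments \cite{THAB}. Optimality conditions for such sets are given in \cite{ABBZ}, and the Hessian of the hypervolume is used in \cite{SSWDE}. Exchanging one point at a time can fail to maximize the hypervolume \cite{BF}, so one should expect a restriction on the problem or on the starting population.

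To our knowledge, there is no earlier proof of linear convergence for hypervolume selection with individually adapted step sizes and arbitrary $\mu$. Theorem~\ref{thm:upper} gives one for strongly convex $C^2$ objectives and almost every reference point, from nearly optimal populations off the Pareto set. Theorem~\ref{thm:lower} gives lower bounds. Theorem~\ref{thm:sphere} evaluates the bounds on the double sphere and provides an explicit region of convergence there.

\paragraph{Outline}
Section~\ref{sec:hv} describes the hypervolume near its maximum, and Section~\ref{sec:success} treats a single mutation. In Section~\ref{sec:drift} we control the step sizes, define the potential, and derive the hitting time bounds. The appendix contains the proofs.

\paragraph{Notation}
We write $y^+=\max\{y,0\}$, $\log^+y=(\log y)^+$ and $\beta=\log\alpha$. The change in one iteration is denoted by $\Delta$, and one-step probabilities and expectations are conditional on the current state. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line.

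\section{The Hypervolume near its Maximum}\label{sec:hv}

Throughout, $d\ge2$, the functions $f_1,f_2$ are $C^2$ and strongly convex with distinct minimizers, and some $x$ satisfies $f_1(x)<r_1$ and $f_2(x)<r_2$. Let $\HV^*_\mu$ be the maximal hypervolume of $\mu$ points, with $\HV_0^*=0$. The \emph{gap} of a population is
\[ F(X)=\HV^*_\mu-\HV(X). \]
The Pareto set is the zero set of
\[ \psi(x)=\min_{0\le q\le1}\|q\nabla f_1(x)+(1-q)\nabla f_2(x)\|. \]
It is a curve with infinitely many points whose values lie below $r$. Adding a new such point increases the hypervolume, so $\HV^*_\mu>\HV^*_{\mu-1}$.

We always sort the population by increasing $f_1$ and put
\[ a_i=f_1(x_{i+1})-f_1(x_i),\qquad b_i=f_2(x_{i-1})-f_2(x_i), \]
with the conventions $f_1(x_{\mu+1})=r_1$ and $f_2(x_0)=r_2$. The population is \emph{regular} if all $a_i,b_i$ are positive. This holds whenever $\HV(X)>\HV^*_{\mu-1}$, because every member then has a positive contribution. For regular populations the contribution of $x_i$ is $a_ib_i$, and $\HV=\sum_ia_i(r_2-f_2(x_i))$. Hence the gradient of $F$ with respect to $x_i$ is
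\[ g_i=b_i\nabla f_1(x_i)+a_i\nabla f_2(x_i). \]
The Hessian is block tridiagonal, with blocks
\begin{equation}\label{eq:H}
\begin{split}
H_{ii}&=\big(b_i\nabla^2f_1+a_i\nabla^2f_2-\nabla f_1\nabla f_2^T-\nabla f_2\nabla f_1^T\big)(x_i),\\
H_{i,i+1}&=\nabla f_2(x_i)\nabla f_1(x_{i+1})^T.
\end{split}
\end{equation}
If $g_i=0$, then $\nabla f_1(x_i)$ and $\nabla f_2(x_i)$ are nonzero and antiparallel, since the minimizers are distinct. In particular, neighbors are always coupled at an optimum. We work under the following condition.

\medskip\noindent
\textbf{(N)} \emph{The optimal population $X^*=(x_1^*,\dots,x_\mu^*)$ is unique, and $H=\nabla^2F(X^*)$ is positive definite.}

\begin{lemma}\label{lem:generic}
For all $f_1,f_2$ as above and every $\mu$, condition (N) holds for almost every reference point that admits positive hypervolume.
\end{lemma}

Let $L_i=\operatorname{tr}H_{ii}$ and $D=\operatorname{diag}(L_1I,\dots,L_\mu I)$, and define
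\[
\lambda=\lambda_{\min}(D^{-1/2}HD^{-1/2})\le\frac1d,\qquad
\chi=\max_{i<\mu}\frac{\|H_{i,i+1}\|^2}{L_iL_{i+1}}\le1,
\]
with $\chi=0$ for $\mu=1$. The number $\lambda$ is a block version of the ratio $\lambda_{\min}(H)/\operatorname{tr}H$ in \cite{MFSA}, in the spirit of randomized block coordinate descent \cite{Nes}. The number $\chi$ measures the strength of the coupling.

All other problem data enter through a logarithm. Fix $P\ge\max\{\mu,d,P_0\}$, where $P_0$ is a sufficiently large constant depending only on $\alpha$. We require that, at $X^*$, all $a_i$, $b_i$ and $\|\nabla f_k(x_i^*)\|$, and all eigenvalues of $\nabla^2f_k(x_i^*)$ and of $H$, lie in $[1/P,P]$. We set
\begin{equation}\label{eq:R}
\Lambda=\log P,\qquad Q=P^{20},\qquad \kappa=1+\chi\mu\Lambda^2,\qquad R=\frac{\mu\kappa}{\lambda}+\mu^2\Lambda.
\end{equation}
Then $1/P\le L_i\le P^2$, $\lambda\ge P^{-3}$ and $R\le3P^7$. We will show that $O(R)$ evaluations suffice, in the long run, to gain a constant factor.

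The \emph{double sphere} is the problem $f_1(x)=\|x\|^2$, $f_2(x)=\|x-e_1\|^2$. Its nadir point is $(1,1)$.

\begin{lemma}\label{lem:sphere}
Consider the double sphere with $r_1,r_2\ge1$.
\begin{enumerate}
\item At any regular population, the Hessian of $F$ with respect to those $x_i$ that have $g_i=0$ is positive definite. There is only one regular population with $\nabla F=0$. In particular, (N) holds.
\item With constants depending only on $\alpha$ and $r$,
\[ \frac1\lambda=\Theta\big(\mu(\mu+d)\big),\qquad \chi=O\Big(\frac{\mu^2}{(\mu+d)^2}\Big), \]
and one can take $\Lambda=O(\log(\mu d))$.
\end{enumerate}
\end{lemma}

\section{Probability of Success near the Optimum}\label{sec:success}

From now on we assume (N). Close to the optimum every individual occupies its own ball, and a mutation is unlikely to produce a very small gradient.

\begin{lemma}\label{lem:local}
There are $\delta>0$ and disjoint closed balls $B_i$ centered at $x_i^*$ with the following properties. All populations in $B_1\times\dots\times B_\mu$ are regular and satisfy $\|\nabla^2F-H\|\le1/Q$ and $a_i+b_i\ge1/P$. If $F\le\delta$ and the parent is $i$, then:
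\begin{enumerate}
\item $B_k$ contains the ball of radius $2P\|g_k\|$ around $x_k$, for every $k$.
\item A successful offspring lies in some $B_k$ and replaces $x_k$. An offspring in $B_i$ is successful if and only if substituting it for $x_i$ decreases $F$. For $k\ne i$, the density of $x'$ on $B_k$ is at most $1/(\mu Q\operatorname{vol}B_k)$.
\item For every $\theta>0$,
\begin{align*}
\Pr\big(x'\in B_k,\ \psi(x')\le\theta\sigma_i\big)&\le4P^3\theta&&\text{for all }k,\\
\Pr\big(x'\in B_i,\ \|g_k'\|\le\theta\sigma_i\big)&\le4P^3\theta&&\text{for }k=i\pm1,
\end{align*}
where $g'_k$ is the gradient after substituting $x'$ for $x_i$. These two bounds hold for any mean of the Gaussian $x'$.
\end{enumerate}
\end{lemma}

We call a state \emph{admissible} if $F\le\delta$ and no member is on the Pareto set. There is no condition on the step sizes. Almost surely an admissible state stays admissible. In such a state
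\begin{equation}\label{eq:basic}
\frac{\|X-X^*\|^2}{4P}\le F\le P\|X-X^*\|^2,\qquad
\frac FP\le\|\nabla F\|^2\le16P^3F,\qquad
\|g_i\|\ge\frac{\psi(x_i)}P>0.
\end{equation}

A success that replaces a member other than the parent is a \emph{jump}. Its probability is at most $1/Q$. The \emph{jump-free process} treats jumps as failures. With the same random numbers, it agrees with Algorithm~\ref{algo} until the first jump.

We normalize step sizes and gradients by
\[ s_i=\sigma_i\sqrt{L_i},\qquad \gamma_i=\|g_i\|/\sqrt{L_i}. \]
For the parent $i$, let $\zeta=-g_i^Tz/\|g_i\|$, which is standard normal, and let $W=z^TH_{ii}z/L_i$, which has mean one.

\begin{lemma}\label{lem:success}
Consider the jump-free process in an admissible state, with parent $i$ and success probability $p$.
\begin{enumerate}
\item Success implies $\zeta>0$, and $\zeta>Ws_i/\gamma_i$ implies success.
\item If $s_i\le\gamma_i/400$, then $p\ge2/5$.
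\item There is a constant $c_1>0$ such that $U=F+c_1\sum_ks_k^2$ satisfies $\E[\Delta U\mid i]\le-cs_i^2$.
\end{enumerate}
\end{lemma}

Potentials like $U$ are familiar from stochastic trust-region methods \cite{BCMS}. Here no sufficient decrease condition is available, and Gaussian anti-concentration takes its place.

\section{Potential and Drift}\label{sec:drift}

We use three results of \cite{AAG}. Let $(Y_k)$ be a real adapted process with deterministic $Y_0$, and let $T$ be the first $k$ with $Y_k\le y$, where $y<Y_0$.
\begin{itemize}
\item[(D1)] If the variables $\max\{Y_{k+1}-Y_k,-A\}$, with $A>0$, are integrable and have conditional mean at most $-B<0$, then $\E[T]\le(Y_0-y+A)/B$ \cite[Theorem~1]{AAG}.
\item[(D2)] If $(Y_k)$ is integrable and non-increasing, with conditional expected decrease at most $K$ per step, then $\E[T]\ge(Y_0-y)/(4K)-1/2$ \cite[Theorem~2]{AAG}.
\item[(D3)] For $d\ge2$, $x\ne0$ and $\sigma>0$, we have $\E\log^+(\|x\|/\|x+\sigma z\|)\le1/d$ \cite[Lemma~4]{AAG}.
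\end{itemize}

\subsection{Synchronization of the Step Sizes}

We measure too small and too large step sizes by
\[
\ell=\max_i\log\frac{\sqrt F}{\sigma_i},\qquad
w=\max_i\log\frac{\sigma_i}{\psi(x_i)},\qquad Z=\ell^++8w^+.
\]
A subscript $t$ on $F$, $\ell$, $w$ or $Z$ refers to the state after $t$ iterations.

\begin{proposition}\label{prop:steps}
There is a constant $C_1\ge1$ with the following property. Call a state \emph{balanced} if
\[
w\le C_1\Lambda,\qquad \ell\le C_1\mu\Lambda,\qquad
|\log(\sigma_i/\sigma_{i+1})|\le C_1\sqrt\mu\,\Lambda\quad\text{for all }i<\mu.
\]
Start in any admissible state and let $N\le P^{10}$. With probability at least $1-P^{-4}$, no jump occurs in the first $N$ iterations,
\begin{equation}\label{eq:Z}
Z_t\le\Big(Z_0-\frac{\beta t}{8\mu}\Big)^++C_1\mu\Lambda\qquad\text{for all }t\le N,
\end{equation}
and the state is balanced whenever $C_1\mu(Z_0+\mu\Lambda)\le t\le N$.
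\end{proposition}

The square root reflects a fair race. A step size that is far too small grows at the largest possible average speed, but its neighbor may grow just as fast. Their log-ratio then performs a random walk until the race ends.

\subsection{Drift in Balanced States}

In a balanced state a step size can still be too small by a factor that is exponential in $\mu$. To obtain a polynomial bound we reward its recovery, weighted by the progress available to that individual:
\[
\Psi=\sum_i\gamma_i^2\log^+\frac{\gamma_i}{s_i},\qquad \Phi=U+\frac{c_2}{\kappa}\Psi.
\]

\begin{proposition}\label{prop:balanced}
There are constants $c_2,c_3>0$ such that, in every balanced admissible state, $F\le\Phi\le P^CF$ and the jump-free process satisfies $\E[\Delta\Phi]\le-(c_3/R)\,\Phi$.
\end{proposition}

\subsection{Truncated Drift}

We now group the iterations into epochs. The resulting potential has the same form as the one in \cite{AAG}: a logarithmic error plus a step size penalty.

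\begin{proposition}\label{prop:drift}
There are an integer $N=\Theta(R\Lambda)$ and a weight $v=\Theta(\mu/R)$, with constants depending only on $\alpha$, such that
\[ V=\log F+v\,(Z-C_1\mu\Lambda)^+\quad\text{and}\quad A=\frac{c_3N}{4R} \]
satisfy
\[ \E\big[\max\{V_N-V_0,-A\}\big]\le-A/4 \]
for Algorithm~\ref{algo} started in any admissible state. The second moment of this truncated increment is bounded uniformly over these states.
\end{proposition}

\subsection{Bounds on the First Hitting Time}

Let $T_\epsilon=\min\{t:F_t\le\epsilon\}$. Each iteration evaluates the two objectives once.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $\mu\ge1$, and let $f_1,f_2$ be strongly convex $C^2$ functions with distinct minimizers. Assume (N), which holds for almost every reference point that admits positive hypervolume. Start Algorithm~\ref{algo} with gap $F_0\le\delta$, with no member on the Pareto set, and with arbitrary step sizes. Then, for $0<\epsilon<F_0$,
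\[ \E[T_\epsilon]\le CR\Big(\log\frac{F_0}{\epsilon}+\Lambda\Big)+C\mu Z_0, \]
with $R$ and $\Lambda$ as in \eqref{eq:R}. Moreover, almost surely,
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log F_t\le-\frac cR.
\end{equation}
\end{theorem}

By \eqref{eq:basic}, the distance to $X^*$ also decreases linearly.

\begin{theorem}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:upper},
\[ \E[T_\epsilon]\ge\frac{\mu d}{16}\log\frac{F_0}{4P^3\epsilon}-\frac12. \]
Furthermore, there are admissible initial states with $Z_0\le C\Lambda$ and arbitrarily small $F_0$ for which
\[ \E[T_{F_0/4}]\ge c\,\mu/\lambda. \]
\end{theorem}

The first bound shows that the order $\log(1/\epsilon)$ is exact. The second shows that the time scale $\mu/\lambda$ in $R$ does occur.

\begin{theorem}\label{thm:sphere}
Consider the double sphere with $d\ge2$, $\mu\ge1$ and $r_1,r_2\ge1$.
\begin{enumerate}
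\item Theorems~\ref{thm:upper} and~\ref{thm:lower} apply, with
\[ R=O\big(\mu^2d+\mu^4\log^2(2\mu)\big),\qquad \mu/\lambda=\Theta(\mu^2d+\mu^3). \]
If $d\ge\mu^{3/2}\log(2\mu)$, both quantities are $\Theta(\mu^2d)$. The constants depend only on $\alpha$ and $r$.
\item The rate \eqref{eq:rate} holds almost surely, for arbitrary initial step sizes, whenever the initial population has hypervolume greater than $\HV^*_{\mu-1}$ and no member on the Pareto set.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}

We have shown that the one-fifth success rule retains linear convergence near the optimum when $\mu$ copies of it interact through the hypervolume. No bounds on the step sizes and no explicit coordination are needed. For fixed $\mu$, the expected cost on the double sphere is $\Theta(d\log(1/\epsilon))$ as $\epsilon\to0$, as for a single objective.

The dependence on the population size is less favorable. A group of $\mu$ independent strategies on spheres would gain a constant factor in $\Theta(\mu d)$ evaluations. Under hypervolume selection this can take $\Omega(\mu^2d+\mu^3)$ evaluations, because an uneven spacing has to diffuse along the front.

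The analysis has limits. The threshold $\delta$ is not explicit, and the second part of Theorem~\ref{thm:sphere} does not bound the time needed to reach it. The lower bound $\mu/\lambda$ concerns one constant factor from an unfavorable start; for the asymptotic cost per factor we prove only $\Omega(\mu d)$. For small $d$ a factor of order $\mu\log^2(2\mu)$ separates the two estimates in Theorem~\ref{thm:sphere}. Covariance matrix adaptation and three or more objectives are not covered.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Fix $r_1$. The horizontal sections of the dominated region grow with their height, so the hypervolume of any population is convex in $r_2$. Hence so is the maximum $h(r_2)=\HV^*_\mu$. At almost every $r_2$ a convex function satisfies
\begin{equation}\label{eq:alex}
h(r_2+\varepsilon)=h(r_2)+h'(r_2)\varepsilon+O(\varepsilon^2).
\end{equation}
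This is a Borel condition on $r$. By Fubini's theorem it suffices to deduce (N) from \eqref{eq:alex}.

For a regular population, $\HV$ is locally affine in $r_2$ with slope $r_1-f_1(x_1)$. Every optimal population therefore has $f_1(x_1)=r_1-h'(r_2)$. Its members are Pareto optimal, and by strict convexity such points are determined by their $f_1$-values. So $x_1$ is determined. Given $x_1,\dots,x_i$, the equation $g_i=0$ determines $a_i$ and hence $x_{i+1}$. This proves uniqueness.

Suppose that $H\nu=0$ for some $\nu\ne0$. We claim that $k=\nabla f_1(x_1^*)^T\nu_1$ is nonzero. Otherwise both gradients at $x_1^*$ are orthogonal to $\nu_1$. Multiplying the first block row by $\nu_1^T$ gives $\nu_1^T(b_1\nabla^2f_1+a_1\nabla^2f_2)\nu_1=0$, so $\nu_1=0$. The same row then gives $\nabla f_1(x_2^*)^T\nu_2=0$. Repeating the argument yields $\nu=0$, which proves the claim.

For any $M$, the population $X^*-(M\varepsilon/k)\nu$ now has hypervolume $h(r_2)+h'(r_2)\varepsilon+M\varepsilon^2+o(\varepsilon^2)$ with respect to $(r_1,r_2+\varepsilon)$. For large $M$ this contradicts \eqref{eq:alex}. Thus the positive semidefinite matrix $H$ is definite.
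\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
\emph{First claim.} We use diagonal dominance, as in the uniqueness theory of scalar quantizers \cite{Fle}. If $g_i=0$, then $x_i=ye_1$ with $y=a_i/(a_i+b_i)\in(0,1)$. Put
\[ y_+=\sqrt{f_1(x_{i+1})},\qquad y_-=1-\sqrt{f_2(x_{i-1})},\qquad \omega_+=y_+-y>0,\qquad \omega_-=y-y_->0. \]
With $u_i=(a_i+b_i)/2$, the identities $a_i=2yu_i$ and $b_i=2(1-y)u_i$ read
\begin{equation}\label{eq:u}
u_i=\omega_++\frac{\omega_+^2}{2y}=\omega_-+\frac{\omega_-^2}{2(1-y)}.
\end{equation}
By \eqref{eq:H}, the diagonal block is $4u_iI+8y(1-y)e_1e_1^T$. For neighbors that also have zero gradient, the off-diagonal blocks are $-4(1-y)y_+e_1e_1^T$ and $-4y(1-y_-)e_1e_1^T$. By \eqref{eq:u},
\begin{equation}\label{eq:margin}
\begin{split}
m_i&:=4u_i+8y(1-y)-4(1-y)y_+-4y(1-y_-)\\
&\phantom{:}=4(1-y)(u_i-\omega_+)+4y(u_i-\omega_-)>0.
\end{split}
\end{equation}
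So the restricted Hessian dominates $\operatorname{diag}(m_i)$ in the $e_1$-components, and it equals $\operatorname{diag}(4u_i)$ in the other components.

On the convex set $\{y_+>0,\ y_-<1,\ y_-<y_+\}$, the value $y$ is a function of $(y_-,y_+)$. It is the maximizer of the strictly concave function $\log(y_+^2-y^2)+\log((1-y_-)^2-(1-y)^2)$. Implicit differentiation of $g_i=0$ and \eqref{eq:margin} show that its two partial derivatives are positive, with sum less than one. Two distinct critical populations would contradict the mean value theorem at an index where they differ most.

\emph{Second claim.} Write $x_i^*=y_ie_1$, $y_0=1-\sqrt{r_2}\le0$, $y_{\mu+1}=\sqrt{r_1}\ge1$ and $\omega_i=y_{i+1}-y_i$. By \eqref{eq:u}, $\omega_i\le\omega_{i-1}$ if $y_i\le1/2$, and $\omega_i\ge\omega_{i-1}$ otherwise. So the smallest spacing $\omega$ belongs to an interval containing $1/2$.

For $y_i\in[1/4,3/4]$, \eqref{eq:u} gives $\omega_i\le\omega_{i-1}e^{2\omega_{i-1}}$ and $\omega_{i-1}\le\omega_ie^{2\omega_i}$. If $\omega\le1/4$, all intervals meeting $[1/4,3/4]$ thus have length at most $e\omega$. They cover this range, so $\omega\ge c/\mu$ in every case. Also $(\mu-1)\omega\le1$.

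We have $u_i\ge\omega$ and $L_i=4u_id+8y_i(1-y_i)\le Cu_i(\mu+d)$. By symmetry suppose that $y_i\le1/2$. Then $u_i-\omega_i\ge\omega_i^2\ge\omega\,\omega_i$, and so
\[ m_i\ge2(u_i-\omega_i)\ge\frac{2\omega}{1+\omega}\,u_i\ge\frac{cu_i}{\mu}. \]
This proves $\lambda\ge c/(\mu(\mu+d))$.

For bounded $\mu$ the reverse estimate follows from $\lambda\le1/d$. For large $\mu$ take $\nu_i=(1/4-|y_i-1/2|)^+e_1$. On the support of $\nu$ all spacings are $\Theta(1/\mu)$, $m_i=O(\mu^{-2})$ and $L_i\ge c(1+d/\mu)$. Hence
\[
\nu^TH\nu=\sum_im_i\|\nu_i\|^2+\sum_i\|H_{i,i+1}\|\,\|\nu_{i+1}-\nu_i\|^2\le C/\mu,
\qquad \nu^TD\nu\ge c(\mu+d).
\]
The bound on $\chi$ follows from $\chi\le1$, $\|H_{i,i+1}\|\le4$ and $L_i\ge cd/\mu$. Finally, $a_i,b_i\in[\omega^2,r_1+r_2]$ and $y_i=a_i/(a_i+b_i)$. Together with the bound on $\lambda$, this shows that $P$ can be taken polynomial in $\mu d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
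We choose the balls first and $\delta$ afterwards. For small balls, the statements about their product follow by continuity. By compactness and uniqueness, $\{F\le\delta\}$ shrinks to $X^*$ as $\delta\to0$. This gives the first claim.

After a success we still have $F\le\delta$, so there is again exactly one point in each ball. This gives the description of selection. At a fixed positive distance from its mean, an isotropic Gaussian density is bounded uniformly in the step size. The density bound therefore holds for small balls.

For the third claim, let $J$ be a $C^1$ function on a ball $B$ with $\partial_uJ\ge b>0$ for a unit vector $u$. Conditioning on the components of $z$ orthogonal to $u$ gives
\begin{equation}\label{eq:small}
\Pr\big(x'\in B,\ |J(x')|\le\theta\sigma_i\big)\le\theta/b.
\end{equation}
For $k=i\pm1$, take $J=e^Tg_k'$, where $e$ and $u$ are the leading singular vectors of $H_{ki}$. Then $\partial_uJ\ge P^{-2}-1/Q$.

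For the bound on $\psi$, let $e$ be the direction of $\nabla f_1(x_k^*)$, and choose a unit vector $u\perp e$. Put
\[ J=(e^T\nabla f_1)(u^T\nabla f_2)-(e^T\nabla f_2)(u^T\nabla f_1). \]
This determinant does not change if $(\nabla f_1,\nabla f_2)$ is replaced by $(\nabla f_1-\nabla f_2,\ q\nabla f_1+(1-q)\nabla f_2)$. Hence $|J|\le4P\psi$ on a small ball. At $x_k^*$,
\[ \partial_uJ=\|\nabla f_1\|\,u^T\nabla^2f_2\,u+\|\nabla f_2\|\,u^T\nabla^2f_1\,u\ge2P^{-2}. \]
So \eqref{eq:small} applies on a small ball with $b=P^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:success}]
Drop the index $i$ from $s_i$ and $\gamma_i$, and let $Y=\gamma\zeta/s-W/2$. If $x'\in B_i$, Taylor's formula shows that substituting $x'$ for $x_i$ decreases $F$ by
\[ s^2(Y+\varrho),\qquad\text{where }|\varrho|\le PW/Q. \]
If $Y>0$, then $\sigma_i\|z\|\le2P\|g_i\|$, so $x'\in B_i$. The first claim follows. In the second case,
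\[ p\ge\Pr(\zeta>1/20)-\Pr(W>20)\ge2/5. \]

The Carbery--Wright inequality \cite{CW} states that a polynomial $Y$ of degree at most two in Gaussian variables satisfies $\Pr(|Y|\le\varepsilon\sqrt{\E Y^2})\le C\sqrt\varepsilon$, with an absolute constant. Here $\E Y^2\ge(\E Y)^2=1/4$. A success with gain below $\varepsilon s^2$ requires $|Y|\le2\varepsilon$ or $PW/Q>\varepsilon$. Applying Markov's inequality to $W$ and to the gain yields
\[ p\le C\sqrt\varepsilon+\frac{P}{Q\varepsilon}+\frac{\E[-\Delta F\mid i]}{\varepsilon s^2}. \]
On the other hand,
\[ \E[\Delta(s^2)\mid i]\le s^2\big(\alpha^2p-(1-\alpha^{-1/2})\big). \]
Choose $\varepsilon$ small, depending on $\alpha$, and then $P_0$ large. We obtain $\E[\Delta(s^2)\mid i]\le-cs^2+C\,\E[-\Delta F\mid i]$. Take $c_1=1/C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
We work with the jump-free process, and all times are at most $N$. An interval of $m$ \emph{sweeps} consists of $\mu m$ iterations. The lengths $m_0,m_1,m_2$ below are rounded up to even integers.

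\emph{Step 1: a good event.} The pairs formed by the parent index and the sign of $\zeta$ are independent and uniform. Put $\mathcal E(m)=\sqrt{m\Lambda}+\Lambda$. By Lemma~\ref{lem:local}, Gaussian tail bounds, Bernstein's inequality and a union bound, the following hold together with probability at least $1-P^{-4}$.
\begin{itemize}
\item No jump occurs. In every iteration, $\|z\|\le P$ and $|\zeta|\ge1/Q$.
\item After a success of $i$ with step size $\sigma$, we have $\psi(x_i)\ge\sigma/Q$ and $\|g_{i\pm1}\|\ge\sigma/Q$. By \eqref{eq:basic}, also $\|g_i\|\ge\sigma/Q^2$.
\item In every interval of $m$ sweeps, each pair of an index and a sign occurs $m/2$ times, up to an error of $C\mathcal E(m)$.
\end{itemize}
The rest of the proof is deterministic on this event.

Call $i$ \emph{linear} at a time when $\|g_i\|\ge Q^2\sigma_i$. A linear parent has $Ws_i/\gamma_i\le P^3/Q^2$. By Lemma~\ref{lem:success} it succeeds exactly when $\zeta>0$, and no parent succeeds when $\zeta<0$. Therefore the change $I$ of $\log\sigma_i$ over $m$ sweeps satisfies
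\begin{align}
-\tfrac14\beta m-C\mathcal E(m)\le I&\le\tfrac38\beta m+C\mathcal E(m)&&\text{always,}\label{eq:any}\\
I\ge\tfrac38\beta m-C\mathcal E(m)&\ge\tfrac14\beta m-C\Lambda&&\text{if $i$ is linear throughout,}\label{eq:up}\\
I&\le-\tfrac18\beta m+C\Lambda&&\text{if $i$ has no success.}\label{eq:down}
\end{align}

\emph{Step 2: large step sizes.} Call $i$ \emph{ready} if $\sigma_i\le\alpha Q\psi(x_i)$. A success makes $i$ ready, and a failure preserves readiness. Let $t_1$ be the first time at which all individuals are ready, or $N$ if there is none.

An individual that is not ready has never succeeded. So \eqref{eq:down} gives $t_1\le C\mu(w_0^++\Lambda)$, and $w_t^+\le w_0^+-\beta t/(8\mu)+C\Lambda$ for $t\le t_1$. Since $F$ does not increase, \eqref{eq:any} gives $\ell_t^+\le\ell_0^++\beta t/(2\mu)+C\Lambda$. Hence
\begin{equation}\label{eq:early}
Z_t\le Z_0-\beta t/(2\mu)+C\Lambda\qquad\text{for }t\le t_1.
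\end{equation}
Once all individuals are ready, $w\le C\Lambda$.

A ready individual succeeds in every interval of $m_0=C\Lambda$ sweeps, for a suitable constant. Otherwise $\psi(x_i)$ stays fixed, and \eqref{eq:down} and \eqref{eq:basic} make $i$ linear in the second half of the interval. That half contains a selection of $i$ with $\zeta>0$, which is a success.

\emph{Step 3: transmission to a neighbor.} Let $t\ge t_2:=t_1+\mu m_0$, and let $j$ and $k$ be neighbors. We claim that
\begin{equation}\label{eq:transmit}
\|g_k(t)\|\ge e^{-C\Lambda}\sigma_j(t).
\end{equation}
During the last $m_0$ sweeps each step size varies by a factor of at most $e^{C\Lambda}$, and $j$ has a success. The vector $g_k$ changes only at successes of $k-1$, $k$ and $k+1$. Each change is at most $2P^2$ times the step size used.

Just after the last success of $j$, we have $\|g_k\|\ge e^{-C\Lambda}\sigma_j(t)$. If half of this norm remains at time $t$, the claim holds. Otherwise a later success of some $j'\ne j$ changes $g_k$ by at least a fraction $1/(2N)$ of it. Then $\sigma_{j'}(t)\ge e^{-C\Lambda}\sigma_j(t)$, and we repeat the argument with the last success of $j'$. The times of these last successes increase strictly, so no index is used twice. The argument ends after at most three rounds, which proves \eqref{eq:transmit}. Consequently,
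\begin{equation}\label{eq:neighbor}
k\text{ is not linear at time }t\ge t_2\quad\Longrightarrow\quad
\log\sigma_{k\pm1}(t)\le\log\sigma_k(t)+C\Lambda.
\end{equation}

\emph{Step 4: small step sizes.} Consider a window $[t-\mu m_1,t]$ that starts no earlier than $t_2$, with $m_1=C_2\mu\Lambda$. Let $i$ have the smallest step size at time $t$.

We trace the window backwards. Let $\tau_i\le t$ be the last time at which $i$ is not linear. For $k>i$, let $\tau_k\le\tau_{k-1}$ be the last time at which $k$ is not linear. Proceed in the same way for $k<i$. If such a time does not exist in the window, set $\tau_k=t-\mu m_1$ and stop. Alternating \eqref{eq:up} and \eqref{eq:neighbor} gives, for every index reached,
\begin{equation}\label{eq:chain}
\log\sigma_k(\tau_k)\le\log\sigma_i(t)-\frac{\beta(t-\tau_k)}{4\mu}+C\mu\Lambda,
\end{equation}
where $C$ does not depend on $C_2$.

Suppose that the construction stops at the start of the window. For large $C_2$, \eqref{eq:chain} shows that the logarithm of the smallest step size has increased by at least $\beta m_1/8$ over the window.

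Otherwise every $k$ is not linear at $\tau_k$. By \eqref{eq:chain} and \eqref{eq:any}, all step sizes are then at most $e^{C\mu\Lambda}\sigma_i(t)$ throughout the window. Starting from $\|g_k(\tau_k)\|<Q^2\sigma_k(\tau_k)$ and adding at most $N$ changes, we find $\|g_k(t)\|\le e^{C\mu\Lambda}\sigma_i(t)$ for every $k$. By \eqref{eq:basic}, $\ell_t\le C\mu\Lambda$.

In both cases,
\[ \ell_t\le\max\big\{\ell_{t-\mu m_1}-\beta m_1/8,\ C\mu\Lambda\big\}. \]
Iterate this inequality, and use \eqref{eq:any} on the remaining interval after $t_1$, which has at most $m_0+m_1$ sweeps. We obtain
\[ \ell_t^+\le\big(\ell_{t_1}^+-\beta(t-t_1)/(8\mu)\big)^++C\mu\Lambda\qquad\text{for }t\ge t_1. \]
Together with Step~2 this proves \eqref{eq:Z}.

\emph{Step 5: the ratio of neighbors.} Let $t_3=\max\{t_2,8\mu Z_0/\beta\}\le C\mu(Z_0+\Lambda)$. From $t_3$ on, \eqref{eq:Z}, readiness and \eqref{eq:basic} give
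\[ -C\mu\Lambda\le\log(\sigma_k/\sqrt F)\le C\Lambda. \]
By \eqref{eq:up} and the monotonicity of $F$, no individual can now be linear throughout $m_2=C\mu\Lambda$ sweeps, for a suitable constant.

Let $t\ge t_3+\mu m_2$, and let $j$ and $k$ be neighbors. Apply \eqref{eq:neighbor} at the last time up to $t$ when $k$ is not linear. From then on use \eqref{eq:up} for $k$ and the upper bound in \eqref{eq:any} for $j$. The terms $\frac38\beta m$ cancel, and
\[ \log\big(\sigma_j(t)/\sigma_k(t)\big)\le C\Lambda+C\mathcal E(m_2)\le C\sqrt\mu\,\Lambda. \]
It remains to choose $C_1$ larger than the constants obtained.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
Put $\phi(\gamma,s)=\gamma^2\log^+(\gamma/s)$. For $|\gamma'-\gamma|\le b$ we claim that
\begin{equation}\label{eq:phi}
\phi(\gamma',s)-\phi(\gamma,s)\le\frac{\beta}{24}\gamma^2+Cb^2\big(1+\log^+(b/s)\big)^2.
\end{equation}
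Indeed, $0\le\partial_\gamma\phi\le\gamma(1+2\log^+(\gamma/s))$. With $y=1+\gamma/b$, the difference is thus at most $b^2y(1+2\log y+2\log^+(b/s))$. Now use $y\log y=o(y^2)$, Young's inequality, and $b^2y^2\le2\gamma^2+2b^2$.

Fix the parent $i$. First update its step size, keeping the gradients fixed. If $\gamma_i/s_i\ge\max\{400,\alpha\}$, the expected change of $\phi(\gamma_i,s_i)$ is $-\beta\gamma_i^2(5p-1)/4\le-\beta\gamma_i^2/4$ by Lemma~\ref{lem:success}. Otherwise the change is at most $\beta\gamma_i^2/4$, and $\gamma_i\le Cs_i$. In both cases its expectation is at most $-\beta\gamma_i^2/4+Cs_i^2$.

Next update the gradients. Only $k\in\{i-1,i,i+1\}$ is affected, and
\[ |\Delta\gamma_k|\le s_i\,\frac{\|H_{ki}z\|+\|z\|/Q}{\sqrt{L_iL_k}}. \]
The fraction has fourth moment at most $C$ for $k=i$. For $k=i\pm1$ its fourth moment is at most $C\chi^2$, since $H_{ki}$ has rank one and norm at least $P^{-2}$. In a balanced state, $|\log(s_i/s_k)|\le C\sqrt\mu\,\Lambda$. So the last term in \eqref{eq:phi} has expectation at most $Cs_i^2$ for the parent, and at most $C\chi\mu\Lambda^2s_i^2$ for a neighbor. Each $\gamma_k$ is affected by at most three parents. Averaging over $i$ yields
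\[ \mu\,\E[\Delta\Psi]\le-\frac\beta8\sum_i\gamma_i^2+C\kappa\sum_is_i^2. \]
With Lemma~\ref{lem:success} and a small constant $c_2$, it follows that
\[ \mu\,\E[\Delta\Phi]\le-cS,\qquad S:=\sum_is_i^2+\frac1\kappa\sum_i\gamma_i^2. \]
On the product of the balls $\nabla^2F\succeq\lambda D/2$, so $F\le\sum_i\gamma_i^2/\lambda$. Balance and \eqref{eq:basic} give $\log^+(\gamma_i/s_i)\le C\mu\Lambda$. Hence $\Phi\le C(\kappa/\lambda+\mu\Lambda)S=CRS/\mu$, which proves the drift bound. Finally, $w\le C_1\Lambda$ and \eqref{eq:basic} give $s_i^2,\gamma_i^2\le P^CF$, and therefore $\Phi\le P^CF$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Let $N=2\lceil C_3R\Lambda\rceil$ with a large constant $C_3$. The constants found so far do not depend on $N$, and $N\le P^{10}$ if $P_0$ is large. Put
\[ \theta=\min\Big\{\frac\beta8,\frac1{4C_1}\Big\}\frac N\mu,\qquad v=\frac{2A}\theta. \]
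Since $R\ge\mu^2\Lambda$, we may assume that $\theta\ge2C_1\mu\Lambda$. Let $\mathcal G$ be the event in Proposition~\ref{prop:steps}. On $\mathcal G$,
\[ (Z_N-C_1\mu\Lambda)^+\le(Z_0-\theta)^+, \]
and so $V_N\le V_0$.

\emph{Case $Z_0>\theta$.} On $\mathcal G$ the quantity $(Z-C_1\mu\Lambda)^+$ drops by at least $\theta/2$. Hence $V_N-V_0\le-A$.

\emph{Case $Z_0\le\theta$.} On $\mathcal G$ all states from $N/2$ to $N$ are balanced. Apply Proposition~\ref{prop:balanced} to the jump-free process from time $N/2$, killed at its first unbalanced state. This gives
\[ \E[F_N\mathbf 1_{\mathcal G}]\le P^Ce^{-2A}F_0. \]
For large $C_3$, Markov's inequality yields $\Pr(\mathcal G,\ F_N>e^{-A}F_0)\le P^Ce^{-A}\le1/4$.

In both cases, $\mathcal G$ contributes at most $-A/2$ to the truncated drift.

It remains to bound the contribution of the complement, where jumps may occur. In one iteration $\ell$ increases by at most $\beta/4$. For a surviving individual, $\log(\sigma_i/\psi(x_i))$ increases by at most $\beta$. For a new individual it equals $\beta+\log(\sigma_i/\psi(x'))$. By Lemma~\ref{lem:local}, an iteration is successful with $\log(\sigma_i/\psi(x'))\ge y$ with probability at most $4P^4e^{-y}$. A union bound over the epoch now gives
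\[ \E\big[((Z_N-Z_0)^+)^2\big]\le CN^2. \]
This proves the claim about second moments. By the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes at most $CvNP^{-2}\le CA/P\le A/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\log F\le V$, we apply (D1) to $(V_{kN})_k$ with target $\log\epsilon$. This gives
\[ \E[T_\epsilon]\le\frac{4N}{A}\Big(\log\frac{F_0}\epsilon+vZ_0+A\Big). \]
Here $N/A=4R/c_3$, $v=O(\mu/R)$ and $N=O(R\Lambda)$, which proves the first claim. The truncated increments have bounded second moments. The strong law for martingale differences therefore yields $\limsup_kV_{kN}/k\le-A/4$ almost surely. As $F$ is monotone, \eqref{eq:rate} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:basic}, some $k$ initially satisfies $\|x_k-x_k^*\|^2\ge F_0/P^2$. Let $Y_t$ be the initial value of $\log\|x_k-x_k^*\|$ minus the sum of all decreases of this logarithm up to time $t$. By (D3), the parent $k$ contributes at most $1/(\mu d)$ to the expected decrease of $Y_t$. Jumps contribute at most $1/(\mu Qd)$, by the density bound in Lemma~\ref{lem:local} and because $\log(1/\|x\|)$ has mean $1/d$ on the unit ball. At time $T_\epsilon$ we have $Y_t\le\frac12\log(4P\epsilon)$. Now (D2) with $K=2/(\mu d)$ gives the first claim.

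For the second claim, let $H\nu=\lambda D\nu$ with $\nu^TD\nu=1$, and put $\xi=\nu^TD(X-X^*)$. Every admissible state satisfies $F\ge0.99\,\lambda\xi^2/2$.

Start at $X^*+\varepsilon(\nu+P^{-5}\tilde z)$ with small $\varepsilon>0$. Here $\tilde z$ is chosen such that $\|\tilde z\|\le2P$ and $\psi(x_i)\ge\varepsilon P^{-10}$ for all $i$. A standard Gaussian vector has these properties with positive probability, by Lemma~\ref{lem:local}. Then $\xi_0>0$ and $F_0\le1.01\,\lambda\xi_0^2/2$. Choose the step sizes such that $s_i^2=F_0/\mu$. This gives $Z_0\le C\Lambda$.

For the jump-free process, Lemma~\ref{lem:success} implies $\sum_t\E\sum_is_i(t)^2\le C\mu F_0$. Moreover,
\[
|\E[\Delta\xi]|\le\frac1\mu\sum_i\sqrt{L_i}\,\|\nu_i\|\,s_i\le\frac1\mu\Big(\sum_is_i^2\Big)^{1/2}.
\]
Summing over time and using the Cauchy--Schwarz inequality gives $|\E\xi_n-\xi_0|\le C\sqrt{n\lambda/\mu}\,\xi_0$. For $n=\lfloor c\mu/\lambda\rfloor$ with small $c$, we thus have $\E\xi_n\ge0.9\,\xi_0$.

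Since $F$ is monotone, $\xi_n\le1.02\,\xi_0$ always, and $\xi_n\le0.51\,\xi_0$ if $F_n\le F_0/4$. The latter event therefore has probability at most $1/4$. A jump occurs before time $n$ with probability at most $n/Q\le1/4$. Hence $\Pr(T_{F_0/4}>n)\ge1/2$ for Algorithm~\ref{algo}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Lemma~\ref{lem:sphere} gives the order of $\mu/\lambda$ and
\[ R=O\Big(\mu^2(\mu+d)+\frac{\mu^5\log^2(\mu d)}{\mu+d}\Big). \]
This implies the first claim.

For the second claim, note that almost surely no offspring lies on the Pareto set. By Theorem~\ref{thm:upper} and the strong Markov property, it suffices to show that the event
\[ \mathcal B=\{F_t>\delta\text{ for all }t\} \]
has probability zero. In the rest of the proof, constants may depend on all parameters and on $F_0$.

On $\mathcal K=\{\delta\le F\le F_0\}$ every contribution is at least $\HV^*_\mu-F_0-\HV^*_{\mu-1}>0$. So $\mathcal K$ is a compact set of regular populations. By Lemma~\ref{lem:sphere}, $\|\nabla F\|$ is bounded below on $\mathcal K$. Furthermore, there is $\rho>0$ such that a mutation of length at most $\rho$ can only replace its parent. Indeed, adding such an offspring reduces the parent's contribution to $O(\rho)$ and changes the other contributions by $O(\rho)$.

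\emph{The steps tend to zero.} We claim that for each $p_0>0$ there is $C$ such that, on $\mathcal K$, a parent with step size $\sigma$ has success probability
\begin{equation}\label{eq:global}
p\le p_0+C\,\E[-\Delta F\mid i]/\sigma^2.
\end{equation}
Consider small $\sigma$ first. The logarithm of the parent's contribution is strongly concave in $x_i$, with gradient $-g_i/(a_ib_i)$. If $\|g_i\|\le\theta\sigma$, success thus requires $\|z\|\le C\theta$ or $\|z\|>\rho/\sigma$. For small $\theta$ and $\sigma$ this gives $p\le p_0$. If $\|g_i\|>\theta\sigma$, then all $z$ in a small ball around a small multiple of $-g_i/\|g_i\|$ give a gain of at least $c\sigma^2$.

For large $\sigma$ we have $p\le p_0$, since successful offspring lie in a bounded set. For $\sigma$ in the remaining compact interval, the expected gain is bounded below. This is because some $g_k$ is bounded away from zero, so a ball of fixed radius near $x_k$ offers a fixed gain. This proves \eqref{eq:global}.

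A success increases $\sum_k\sigma_k^2$ by at most $2\alpha^2\sigma^2$, and a failure decreases it by $(1-\alpha^{-1/2})\sigma^2$. By \eqref{eq:global} with small $p_0$, the nonnegative potential $F+c\sum_k\sigma_k^2$ has drift at most $-c'\sum_k\sigma_k^2$ on $\mathcal K$, for suitable $c,c'>0$. So, almost surely on $\mathcal B$, the squared step sizes and squared mutation lengths are summable. In particular, eventually only parents are replaced.

Similarly, fix a rational $\theta>0$. If $\|g_i\|\ge\theta$ and $\sigma_i$ is small, the expected gain is at least $c\sigma_i$. The total gain is bounded. So, almost surely on $\mathcal B$, the mutations of parents with $\|g_i\|\ge\theta$ have finite total length.

\emph{The population converges.} We use a variant of the capture argument for descent methods \cite{Ber}. Fix a trajectory in $\mathcal B$ with the properties just shown. Let $\bar X\in\mathcal K$ be an accumulation point, so that $F_t\downarrow F(\bar X)$, and let $J=\{i:g_i(\bar X)=0\}$. By Lemma~\ref{lem:sphere}, $\bar X_J$ is a strict local minimizer of $F$ when the other members are held fixed.

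Take a small neighborhood of $\bar X$ on which the gradients outside $J$ are bounded away from zero. Consider a late time at which the population is very close to $\bar X$. Until it leaves the neighborhood, the members outside $J$ move by an arbitrarily small total distance. The members in $J$ take arbitrarily small steps. To leave, they would have to visit a fixed annulus around $\bar X_J$ on which $F$ exceeds $F(\bar X)$ by a fixed amount. This is impossible at late times. The neighborhood was arbitrary, so the population converges to $\bar X$.

Since $\nabla F(\bar X)\ne0$, some $i$ is not in $J$. Its step size tends to zero, so its success probability tends to $1/2$. The strong law for bounded martingale differences then gives $t^{-1}\log\sigma_i\to3\beta/(8\mu)>0$, a contradiction. Hence $\Pr(\mathcal B)=0$.
\end{proof}

\end{document}
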